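# How to compare the first confident classifier with the most confident one using symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ classifiers with i.i.d. confidences are combined by the maximum rule. Let $L_n$ be the index of the first confidence above a level $p_n$, and $L_n^*$ the index of the largest confidence. For levels whose expected number of exceedances has a finite limit, Ferreira and Alexandre found the limiting probability that $L_n$ lies in an initial fraction of the ensemble while $L_n^*$ lies in a later one. We prove their result by subtracting two probabilities, each determined by symmetry. The proof uses no integration and no extreme value theory, and it allows the confidences to have atoms. It also corrects a sign in the second part of the original statement.

**Keywords:** exchangeability, first exceedance, location of the maximum, ensembles, maximum combining rule

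## 1 Introduction

Under the maximum combining rule [8], an ensemble adopts the decision of its most confident member. Ferreira and Alexandre [4] save computation by stopping at the first member whose confidence exceeds a high level. Their main result, Proposition 4.1 of [4], gives the limiting probability that this happens early while the most confident member comes later. The confidences are assumed i.i.d., with a convergent expected number of exceedances.

Their proof, the only one we know of, divides the sample into three blocks. It passes to the joint extreme value limit of the three normalized block maxima and evaluates a Stieltjes integral. The fact that ties are negligible is quoted from [5].

We observe that an early stop is the difference of two events, on each of which the position of the maximum is uniform when ties are broken at random. This gives the probability in one line for finite $n$. For continuous confidences it only remains to use $(1-\tau/n+o(1/n))^n\to e^{-\tau}$. For other distributions we prove the required fact about ties directly, so no result is quoted in the proofs.

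Symmetry arguments of this kind are classical in the best-choice problem of Gilbert and Mosteller [6], which concerns the event $L_n=L_n^*$; see also [3], where random tie-breaking is used. The closest computations are those of Carreira [2, (5) and (11)] and of Gnedin and Carreira [7, (2)]. Each of the two terms that we subtract appears there as the probability of stopping on the maximum at a given step. Our contribution is to notice that their difference gives the result of [4]. The asymptotic uniqueness of the maximum is also a known topic: see [1, 10] for integer-valued samples and [9, Theorem 1.7.13] for the tail condition behind our lemma.

Sections 2 and 3 fix the notation and the model. Section 4 contains the proof, Section 5 gives numerical examples, and Section 6 concludes.

## 2 Notation

The confidence $Y_i$ of the $i$-th classifier is the largest of its *a posteriori* probabilities. As in [4], the r.v. $Y_1,Y_2,\ldots$ are independent copies of a r.v. $Y$ with distribution function $F$. We write $M_j=\max_{i\le j}Y_i$, and $[t]$ for the integer part of $t$.

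For a level $p_n$, the number of classifiers consulted is

$$L_n=\begin{cases}\min\{i\le n: Y_i>p_n\} & \text{if } M_n>p_n,\\ n & \text{otherwise.}\end{cases}$$

Let $T_n$ be the event that more than one of $Y_1,\ldots,Y_n$ equals $M_n$. Outside $T_n$, the r.v. $L_n^*$ is the index of the maximum. On $T_n$ it may be defined in any way, which covers both conventions in [4] (the first maximizing index, and the sum of the maximizing indices).

We consider two questions:

- Can ties affect the limiting joint law of $L_n$ and $L_n^*$?
- How likely is it that $L_n\le nk$ while $L_n^*$ falls in a given range beyond $nk$?

## 3 The model

Apart from the i.i.d. assumption, our only hypothesis is

$$\lim_{n\to\infty} n\,(1-F(p_n))=\tau,\qquad 0\le\tau<\infty. \tag{1}$$

This is condition (3) of [4], rewritten there in quantile form as condition (4). We put $G=e^{-\tau}$ and $q_n=F(p_n)$. Since $q_n=1-\tau/n+o(1/n)$, we have

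$$q_n^{\,n}\to G\qquad\text{and}\qquad q_n^{[nk]}\to G^k\quad(0<k<1). \tag{2}$$

In [4] the levels have the form $p_n=a_nx+b_n$, and $\tau$ and $G$ are written $\tau(x)$ and $G(x)$. We do not need this form, nor the continuity of $F$.

## 4 Theoretical results

We first dispose of ties. If $F$ is continuous, then $P(T_n)=0$ and the lemma can be skipped.

**Lemma 4.1** *If (1) holds with $\tau>0$, then $P(T_n)\to0$.*

**Proof:** Put $t_N=P(Y>p_N)$ and fix $\delta>0$. By (1), there is $K$ such that $0<t_N\le(1+\delta)t_{N+1}$ for all $N\ge K$.

Let $y>p_K$ be an atom of $Y$. Since $t_N\to0$, the levels cannot stay below $y$, so $p_N<y\le p_{N+1}$ for some $N\ge K$. Then

$$P(Y\ge y)\le t_N\le(1+\delta)t_{N+1}\le(1+\delta)P(Y>y).$$

Hence $P(Y=y)\le\delta P(Y>y)$ for every $y>p_K$, atom or not. Applying this to $Y_n$, conditionally on $M_{n-1}=y$, we get

$$\begin{aligned}P(T_n)&\le P(M_n\le p_K)+nP(Y_n=M_{n-1}>p_K)\\ &\le(1-t_K)^n+\delta\, nP(Y_n>M_{n-1})\ \le\ (1-t_K)^n+\delta,\end{aligned}$$

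because $nP(Y_n>M_{n-1})$ is the probability of a unique maximum. Let $n\to\infty$ and then $\delta\to0$. $\triangle$

The next statement is Proposition 4.1 of [4], with the sign of $\epsilon$ in the value of (ii) corrected.

**Proposition 4.2** *Let the $Y_i$ be i.i.d., let $\{p_n\}_{n\ge1}$ satisfy (1), and let $0<k<s<1$. Then, with $G=e^{-\tau}$,*

*(i)* $\displaystyle\lim_{n\to\infty}P(L_n\le nk<L_n^*\le ns)=\frac{s-k}{1-k}\,(1-k+kG-G^k)$;

*(ii) for each $\epsilon\in(0,1-k)$,*

$$\lim_{n\to\infty}P(L_n\le nk<n(k+\epsilon)<L_n^*)=\frac{1-k-\epsilon}{1-k}\,(1-k+kG-G^k).$$

**Proof:** Let $m=[nk]$, with $n$ so large that $1\le m<n$. Choose $J_n$ uniformly at random among the indices $i\le n$ with $Y_i=M_n$. We have $\{L_n\le nk\}=\{M_m>p_n\}=A\setminus B$, where

$$A=\{M_n>p_n\}\ \supseteq\ B=\{M_m\le p_n<M_n\}.$$

The event $A$ is unchanged by permutations of $Y_1,\ldots,Y_n$. So on $A$ the index $J_n$ is equally likely to be any of $1,\ldots,n$.

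The event $B$ forces $J_n>m$ and is unchanged by permutations of $Y_{m+1},\ldots,Y_n$. So on $B$ the index $J_n$ is equally likely to be any of $m+1,\ldots,n$.

Therefore, for $m<j\le n$,

$$P(L_n\le nk,\ J_n=j)=\frac{P(A)}{n}-\frac{P(B)}{n-m}=\frac{1-q_n^{\,n}}{n}-\frac{q_n^{\,m}-q_n^{\,n}}{n-m}. \tag{3}$$

This value does not depend on $j$, and by (2) its product with $n$ tends to

$$1-G-\frac{G^k-G}{1-k}=\frac{1-k+kG-G^k}{1-k}.$$

There are $n(s-k)+O(1)$ integers in $(nk,ns]$ and $n(1-k-\epsilon)+O(1)$ integers in $(n(k+\epsilon),n]$. This proves (i) and (ii) with $J_n$ in place of $L_n^*$.

Finally, $J_n=L_n^*$ outside $T_n$, so for $\tau>0$ the lemma completes the proof. For $\tau=0$ both sides of (i) and (ii) vanish, since $G=1$ and $P(L_n\le nk)=1-q_n^{\,m}\to0$. $\triangle$

In [4], part (ii) is printed with $1-k+\epsilon$ in the numerator, and its proof is omitted. That version is false for every $\tau>0$, because $1-k+ke^{-\tau}-e^{-k\tau}>0$ by strict convexity of the exponential. The error can also be seen without our proof: for $k=1/4$ and $\epsilon=1/2$, the printed value tends to $5/4$ as $\tau\to\infty$.

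The proof also covers levels with $\tau=\infty$ and $G=0$, provided that some other sequence of levels satisfies (1) with a finite positive limit. Indeed, (2) still holds, and the conclusion of the lemma depends only on $F$. This includes the points with $G(x)=0$ when $G(x)$ is a nondegenerate extreme value law.

We can now answer the questions of Section 2. Under (1) with $\tau>0$, ties do not affect the limit. Summing (3) over all $j>m$ shows that

$$\lim_{n\to\infty}P(L_n\le nk<L_n^*)=1-k+ke^{-\tau}-e^{-k\tau},$$

and on this event $L_n^*/n$ is asymptotically uniform on $(k,1]$. Parts (i) and (ii) are the shares of the intervals $(k,s]$ and $(k+\epsilon,1]$. This total is offered in [4] as a bound on the probability of a changed decision. It does not count the event $L_n<L_n^*\le nk$, so we do not claim it as such a bound for the rule that stops exactly at $L_n$.

## 5 Examples

For continuous $F$ we have $J_n=L_n^*$ a.s., so (3) gives exact values without simulation. We take $n=200$ and the three values of $\tau$ used in the experiments of [4]. Let $Y$ be uniform on $(0,1)$, $p_n=1-\tau/n$, $k=1/2$ and $\epsilon=1/4$. The probability in (ii) is then $(1-p_n^{100})^2/4$, and the corresponding limit is $(1-e^{-\tau/2})^2/4$.

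Table 1: The probability in part (ii) for $k=1/2$ and $\epsilon=1/4$

| $\tau$ | 3 | 6.67 | 10 |
|---|---|---|---|
| Exact value, $n=200$ | 0.1519 | 0.2335 | 0.2470 |
| Limit in Proposition 4.2 | 0.1509 | 0.2325 | 0.2466 |
| Formula printed in [4] | 0.4526 | 0.6975 | 0.7399 |

Table 1 shows that:

- the limit is within about $0.001$ of the exact value in all three cases;
- the values in the last row are impossible, since the event requires the maximum to lie in the last quarter of the sample, which has probability $1/4$.

## 6 Conclusion

For i.i.d. confidences, writing an early stop as the difference of two symmetric events gives:

- the exact formula (3), for every distribution when ties are broken at random;
- both limits of Ferreira and Alexandre under condition (1) alone, with the sign in the second one corrected.
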